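# Order-Optimal Residual Estimates for Convex Proximal Point Methods with Relative Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a proper lower semicontinuous convex function by proximal steps that satisfy the relative error criterion of Birge, Qi, and Wei, with tolerances $\sigma,\tau$ and positive parameters $\lambda_k$. For $\sigma^2+\tau^2<1$, we give an algorithm for which, whenever a minimizer exists, the objective error and the norm of a computed subgradient are both $O(1/(\sum_{j=1}^k\sqrt{\lambda_j})^2)$ at a selected iterate among the first $k$. For constant $\lambda_k$, this improves the residual rate $O(1/k)$ of those authors, and the best-iterate rate $O(1/k^{3/2})$ of Monteiro and Svaiter, to $O(1/k^2)$. For deterministic methods in high dimension, we prove that (i) our estimate of the smallest computed subgradient is optimal up to an absolute constant, for all such tolerances and all parameter sequences, and (ii) no uniform estimate exists when $\sigma^2+\tau^2\ge1$, $\sigma\le 1$, $\tau<1$.

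**Key Words.** Nonsmooth convex optimization, proximal point method, relative errors, subgradient residual, lower complexity bounds.

## 1. Introduction

We are concerned with the problem

$$\min\{f(x):x\in\Re^n\},\tag{1}$$

for a proper lower semicontinuous convex $f:\Re^n\to\Re\cup\{\infty\}$. Its optimal value is $f^*$, its solution set is $X^*$, and $\rho(x_0,X^*)$ is the distance from a starting point $x_0$ to $X^*$.

The proximal point algorithm of Martinet (Ref. 1) and Rockafellar (Ref. 2) takes $y_k=x_{k-1}$ and computes, exactly or approximately,

$$x_k=\operatorname{argmin}\{f(x)+(1/2\lambda_k)\|x-y_k\|^2:x\in\Re^n\}.$$

Güler (Ref. 3) chose $y_k$ by extrapolation and obtained an objective error $O(1/S_k^2)$, where

$$S_k=\sum_{j=1}^k\sqrt{\lambda_j}.\tag{2}$$

Birge, Qi, and Wei showed in Ref. 4 that this rate survives errors whose relative size does not tend to zero. Their criterion is

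$$u_k\in\partial f(x_k),\qquad \|u_k+(x_k-y_k)/\lambda_k\|\le\sigma\|u_k\|+(\tau/\lambda_k)\|x_k-y_k\|,\tag{3}$$

with $\sigma\in[0,1]$ and $\tau\in[0,1)$. Put $\Psi=1-(\sigma+\tau)/(1-\tau)$. If $\Psi\ge c/2>0$, then by Theorem 3.2 of Ref. 4 their algorithm, with parameters $a>0$ and $c$, satisfies

$$f(x_k)-f(x)+\lambda_k(\Psi-c/2)\|u_k\|^2\le\frac{f(x_0)-f(x)+(a/2)\|x-x_0\|^2}{[1+(\sqrt{ca}/2)S_k]^2}\tag{4}$$

for all $x\in\operatorname{dom}f$. This requires $\sigma+2\tau<1$. For constant $\lambda_k$, $\Psi>c/2$, and $X^*\neq\varnothing$, it gives $\|u_k\|=O(1/k)$. We call $\|u_k\|$ the residual. Unlike the objective error, it can be observed during the computation.

Monteiro and Svaiter (Ref. 5) accelerated the method under the criterion of Ref. 6,

$$u_k\in\partial_{\epsilon_k}f(x_k),\qquad\|\lambda_ku_k+x_k-y_k\|^2+2\lambda_k\epsilon_k\le\tau^2\|x_k-y_k\|^2,\tag{5}$$

where $\partial_\epsilon f$ is the $\epsilon$-subdifferential. For $\tau<1$ and constant $\lambda_k$, they proved that $\min_{j\le k}\|u_j\|=O(1/k^{3/2})$. This is the best residual rate known to us under (3) or (5), and the exponent $3/2$ is exact for Nesterov's fast gradient method (Ref. 7). Barré, Taylor, and Bach (Ref. 8) optimized the constant in the objective estimate under (5). For exact steps, the optimal objective estimate is known; see Refs. 9–10.

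Smaller residuals have been obtained with exact information. Kim and Fessler (Ref. 11) designed a gradient method for this purpose. When run after an accelerated method, it gives the rate $O(1/k^2)$; see Ref. 12. Lee, Park, and Ryu (Ref. 13) gave versions with exact proximal steps. Repeated regularization is another route (Ref. 14). However, a relative error test for a regularized function forces the error to vanish at the minimizer of that function, and (3) does not.

In this paper, we determine the optimal residual rate under (3) and (5). For $\sigma^2+\tau^2<1$, define the positive numbers

$$\kappa=\frac{1-\sigma^2-\tau^2}{2(1-\tau^2)},\qquad\chi=\sqrt{(1-\sigma^2)(1-\tau^2)}-\sigma\tau,\tag{6}$$

$$T_k=\kappa\Big(\chi^2S_k^4+\sum_{j=1}^k\lambda_jS_j^2\Big)^{1/2}.\tag{7}$$

Section 2 describes a descent algorithm that converts a decrease of $f$ into a small residual. In Section 3, we combine it with accelerated steps. The resulting method needs no function values, no bound on $\rho(x_0,X^*)$, and no knowledge of future parameters. After any number $k$ of steps, it has selected an index $m\le k$ such that

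$$f(x_m)-f(x)+C_1\chi^2\kappa S_k^2\|u_m\|^2\le C_2\|x-x_0\|^2/(\kappa S_k^2)\tag{8}$$

for all $x\in\operatorname{dom}f$, with absolute constants $C_1,C_2>0$. Section 4 contains lower bounds for deterministic methods in high dimension.

The results compare with (4) as follows:

(i) The weight of the squared residual grows from the order of $\lambda_k$ to the order of $S_k^2$.

(ii) The triangle $\sigma+2\tau<1$ is replaced by the quarter disk $\sigma^2+\tau^2<1$, which cannot be enlarged within the range of (3).

(iii) The smallest residual is $O(\rho(x_0,X^*)/T_k)$. This is optimal up to an absolute constant, uniformly in $\sigma,\tau,k$, and $\{\lambda_j\}$.

(iv) Selecting an iterate is unavoidable: no deterministic method satisfies (8) with $m=k$ for all $k$ and in all dimensions.

## 2. Model Descent Algorithm

Our algorithms use only the following property of an inexact step.

**(A1)** There are known constants $\kappa>0$ and $\chi\in(0,1]$ such that, given $y_k$ and $\lambda_k$, the step returns $x_k\in\operatorname{dom}f$, $\epsilon_k\ge0$, and $u_k\in\partial_{\epsilon_k}f(x_k)$ with

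$$p_k:=u_k^T(y_k-x_k)-\epsilon_k\ge\max\{h_k\|u_k\|^2,\ \chi\|u_k\|\,\|y_k-x_k\|\},\qquad h_k:=\kappa\lambda_k.\tag{9}$$

Lemma 3.1 will show that (3), with $\sigma^2+\tau^2<1$, and (5), with $\tau<1$, have this property.

The algorithm keeps a weighted sum $g$ of earlier subgradients and extrapolates along $-g$. Its decreasing weights are modeled on those of Refs. 11 and 13. An inexact step produces an additional term $g^T(y_k-x_k)$, which we handle by a dichotomy. If $\|u_k\|$ is large compared with $\|g\|$, then (9) absorbs this term. Otherwise, $u_k$ is already small, and we stop.

**Algorithm 2.1.** Model Descent Algorithm (MDA).

Step 0. Initialization. Take $x_0\in\operatorname{dom}f$ and $B_0>0$. Put $g_0=0$ and $k=1$.

Step 1. Set
$$\theta_k=(1/6)\min\{\sqrt{h_k/B_{k-1}},\ \chi\},\qquad y_k=x_{k-1}-2\theta_kB_{k-1}g_{k-1}.$$

Step 2. Compute $(x_k,u_k,\epsilon_k)$ as in (A1). Set
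$$g_k=(1-\theta_k)g_{k-1}+\theta_ku_k,\qquad B_k=(1-\theta_k)B_{k-1}.$$

Step 3. Stop if $\chi\|u_k\|\le2\|g_{k-1}\|$ or $h_k\ge\chi^2B_{k-1}$. Otherwise, return to Step 1 with $k+1$ in place of $k$.

For the analysis, define affine functions by $\varphi_0=0$ and

$$\varphi_k(x)=(1-\theta_k)\varphi_{k-1}(x)+\theta_k[f(x_k)-\epsilon_k+u_k^T(x-x_k)].$$

The gradient of $\varphi_k$ is $g_k$. By induction, $\varphi_k\le(1-B_k/B_0)f$ on $\operatorname{dom}f$. Hence, the numbers

$$\Phi_k=\|g_k\|^2+[f(x_k)-\varphi_k(x_k)]/B_k$$

satisfy

$$\Phi_0=f(x_0)/B_0,\qquad\Phi_k\ge\|g_k\|^2+f(x_k)/B_0.\tag{10}$$

**Lemma 2.1.** If $2\|g_{k-1}\|\le\chi\|u_k\|$, then

$$\Phi_k\le\Phi_{k-1}-h_k\|u_k\|^2/(4B_{k-1}).$$

**Proof.** Write $g=g_{k-1}$ and $B=B_{k-1}$, and omit the index $k$ from $\theta,u,\epsilon,p,h$. We have

$$[f(x_k)-\varphi_k(x_k)]/(1-\theta)=f(x_k)-\varphi_{k-1}(x_k)+\theta\epsilon/(1-\theta).$$

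The $\epsilon$-subgradient inequality gives

$$f(x_k)-\varphi_{k-1}(x_k)\le f(x_{k-1})-\varphi_{k-1}(x_{k-1})+\epsilon+(u-g)^T(x_k-x_{k-1}).$$

Moreover,

$$\|g_k\|^2-\|g\|^2=2\theta g^T(u-g)+\theta^2\|u-g\|^2,\qquad x_k-x_{k-1}=x_k-y_k-2\theta Bg.$$

When these relations are combined, the terms in $g^T(u-g)$ cancel. We obtain

$$B(\Phi_k-\Phi_{k-1})\le-p+B\theta^2\|u-g\|^2+g^T(y_k-x_k)+\theta\epsilon/(1-\theta).\tag{11}$$

Since $B\theta^2\le h/36$ and $\|u-g\|\le(3/2)\|u\|$, the second term on the right is at most $p/16$. By (9) and the hypothesis, the third is at most $p/2$. Finally, (9) implies $\chi(p+\epsilon)\le p$, so that

$$\frac{\theta\epsilon}{1-\theta}\le\frac{\chi}{6-\chi}\cdot\frac{(1-\chi)p}{\chi}\le\frac p6.$$

The right side of (11) is therefore at most $-13p/48\le-h\|u\|^2/4$. □

**Theorem 2.1.** Under (A1), the following statements hold for every iteration $k$ performed by (MDA).

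(I) Let $\omega_k=1$ if the algorithm stops at iteration $k$, and $\omega_k=0$ otherwise. Then,

$$f(x_k)+(1/8)\sum_{j=1}^kh_j\|u_j\|^2+(\omega_k/8)\chi^2B_0\|u_k\|^2\le f(x_0).\tag{12}$$

(II) If the algorithm does not stop at iteration $k$, then $\sum_{j=1}^k\sqrt{h_j}\le12\sqrt{B_0}$.

**Proof.** (I) If the hypothesis of Lemma 2.1 holds at iterations $1,\dots,i$, then (10) gives

$$f(x_i)+B_0\|g_i\|^2+(1/4)\sum_{j=1}^i(B_0/B_{j-1})h_j\|u_j\|^2\le f(x_0).\tag{13}$$

This applies to $i=k-1$, because the algorithm did not stop earlier. Note that $B_0/B_{j-1}\ge1$.

Suppose first that $\chi\|u_k\|>2\|g_{k-1}\|$. Then, (13) also holds for $i=k$, which proves (12) if $\omega_k=0$. If $\omega_k=1$, then $h_k\ge\chi^2B_{k-1}$. The coefficient of $\|u_k\|^2$ in (13) is then at least $(1/4)\max\{h_k,\chi^2B_0\}$, and (12) follows again.

Suppose now that $\chi\|u_k\|\le2\|g_{k-1}\|$. Using $2\theta_kB_{k-1}\le\sqrt{h_kB_0}$, we get

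$$\begin{aligned}f(x_k)&\le f(x_{k-1})-p_k-2\theta_kB_{k-1}u_k^Tg_{k-1}\\&\le f(x_{k-1})-(h_k/2)\|u_k\|^2+(B_0/2)\|g_{k-1}\|^2.\end{aligned}$$

Add (13) with $i=k-1$. Since $(B_0/2)\|g_{k-1}\|^2\ge\chi^2B_0\|u_k\|^2/8$, we obtain (12).

(II) For $j\le k$, we have $\theta_j=(1/6)\sqrt{h_j/B_{j-1}}$. Hence,

$$\sqrt{B_{j-1}}-\sqrt{B_j}\ge(\theta_j/2)\sqrt{B_{j-1}}=\sqrt{h_j}/12.$$

Summation completes the proof. □

## 3. New Proximal Point Algorithm

We first relate the error criteria to (A1). For $\sigma\in[0,1]$ and $\tau\in[0,1)$, put

$$s=\sqrt{1-\sigma^2},\qquad t=\sqrt{1-\tau^2}.$$

Squaring shows that $\|u-d\|\le\sigma\|u\|+\tau\|d\|$ is equivalent to

$$2u^Td\ge(s\|u\|-t\|d\|)^2+2(st-\sigma\tau)\|u\|\,\|d\|.\tag{14}$$

**Lemma 3.1.** Assumption (A1) holds in each of the following cases:

(I) under (3) with $\sigma^2+\tau^2<1$, for the constants (6);

(II) under (5) with $\tau<1$, for $\chi=\sqrt{1-\tau^2}$ and any $\kappa\in(0,1/(1+\tau)]$;

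(III) under (3) with tolerances that may depend on $k$ and satisfy $\Psi\ge c/2>0$, for $\kappa=c/2$ and $\chi=\sqrt{1-(1-c/2)^2}$.

**Proof.** Write $u=u_k$ and $d=(y_k-x_k)/\lambda_k$. Under (3), we take $\epsilon_k=0$.

(I) The right side of (14) is at least $2\chi\|u\|\|d\|$. It also equals

$$(t\|d\|-\sigma\tau\|u\|/t)^2+2\kappa\|u\|^2.$$

(II) Criterion (5) reads $2p_k/\lambda_k\ge\|u\|^2+(1-\tau^2)\|d\|^2$, and the right side is at least $2\chi\|u\|\|d\|$. Criterion (5) also implies $\|d\|\ge\|u\|/(1+\tau)$. Hence, the same right side is at least $2\|u\|^2/(1+\tau)$.

(III) From (3) and $\|d\|\le\|u\|+\|u-d\|$, we get $\|u-d\|\le(1-c/2)\|u\|$. Thus, $u^Td\ge(c/2)\|u\|^2$. The angle condition follows from (I) with the tolerances $(1-c/2,0)$. □

The next algorithm alternates the accelerated steps of Refs. 3–5 with runs of (MDA). Certain iterations are marked, and $m(k)$ denotes the last marked index not exceeding $k$. A parameter $\delta\in(0,1]$ controls the share of the work given to (MDA).

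**Algorithm 3.1.** Alternating Proximal Point Algorithm (APPA).

Step 0. Initialization. Take $x_0\in\Re^n$ and $\delta\in(0,1]$. Put $v_0=x_0$, $A_0=0$, and $k=1$. No run of (MDA) is in progress.

Step 1. Given $\lambda_k$, call the iteration *long* if $h_k\ge\delta^2A_{k-1}$. If it is not long and a run of (MDA) is in progress, go to Step 3.

Step 2. Abandon any run in progress. Find $a_k>0$ with $a_k^2=(2-\delta)h_k(A_{k-1}+a_k)$, and set
$$A_k=A_{k-1}+a_k,\qquad y_k=(A_{k-1}x_{k-1}+a_kv_{k-1})/A_k.$$
Compute $(x_k,u_k,\epsilon_k)$ as in (A1), and set $v_k=v_{k-1}-a_ku_k$. If the iteration is long, mark $k$. If it is not long and $A_k\ge4A_{m(k)}$, initialize a run of (MDA) at $x_k$ with $B_0=\delta^2A_k/36$. Go to Step 4.

Step 3. Perform the next iteration of the current run, with parameter $\lambda_k$, to obtain $(x_k,u_k,\epsilon_k)$. Set $A_k=A_{k-1}$ and $v_k=v_{k-1}$. If the run stops, mark $k$.

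Step 4. Return to Step 1 with $k+1$ in place of $k$.

Each iteration uses one inexact proximal step. The first iteration is long, so $m(k)$ is defined for all $k\ge1$. In Step 2, the equation for $a_k$ gives

$$A_k\le4\max\{h_k,A_{k-1}\}.\tag{15}$$

**Lemma 3.2.** For all $k\ge1$,

$$A_k\ge\kappa S_k^2/[2(1+5\delta)^2],\qquad A_{m(k)}\ge A_k/16.\tag{16}$$

**Proof.** In Step 2,

$$\sqrt{A_j}-\sqrt{A_{j-1}}\ge a_j/(2\sqrt{A_j})=\sqrt{(2-\delta)h_j}/2.$$

These iterations therefore contribute at most $2\sqrt{A_k/(2-\delta)}$ to $\sum_{j\le k}\sqrt{h_j}=\sqrt\kappa S_k$.

Consider a run during which $A_j$ has the value $A$. By Theorem 2.1(II), its nonterminal iterations contribute at most $2\delta\sqrt A$. Its terminal iteration, if there is one, is not long and contributes at most $\delta\sqrt A$.

An index is marked whenever a run stops or is abandoned. Hence, $A$ grows by a factor of at least $4$ from one run to the next, and all runs together contribute at most $6\delta\sqrt{A_k}$. The first inequality follows from

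$$2/\sqrt{2-\delta}+6\delta\le\sqrt2+7\delta\le\sqrt2(1+5\delta).$$

The second inequality is trivial at a marked index and is preserved by Step 3. If $k$ is an unmarked iteration of Step 2, no run was in progress, so $A_{k-1}<4A_{m(k)}$. As this iteration is not long, (15) gives $A_k\le4A_{k-1}$. □

**Lemma 3.3.** For all $x\in\operatorname{dom}f$ and $k\ge1$,

$$\begin{aligned}&A_k[f(x_k)-f(x)]+\frac12\|v_k-x\|^2+\frac\delta8\sum_{j=1}^kh_jA_j\|u_j\|^2\\&\qquad+\frac{\delta^3\chi^2}{288}\sum_{j\le k,\ j\text{ marked}}A_j^2\|u_j\|^2\le\frac12\|x-x_0\|^2.\end{aligned}\tag{17}$$

**Proof.** Let $E_k$ be the sum of the first two terms, with $E_0=\|x-x_0\|^2/2$. We argue by induction on $k$.

Suppose that iteration $k$ uses Step 2. Add the $\epsilon_k$-subgradient inequalities at $x_{k-1}$ and at $x$, with weights $A_{k-1}$ and $a_k$; the first is omitted when $k=1$. This gives

$$A_k[f(x_k)-f(x)]\le A_{k-1}[f(x_{k-1})-f(x)]-A_kp_k+a_ku_k^T(v_{k-1}-x).$$

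By the update of $v_k$ and (9),

$$E_k\le E_{k-1}-A_kp_k+(a_k^2/2)\|u_k\|^2\le E_{k-1}-(\delta/2)h_kA_k\|u_k\|^2.$$

This covers the new term in the first sum of (17) and leaves $(3\delta/8)h_kA_k\|u_k\|^2$. If $k$ is marked, then it is long, and (15) gives $h_k\ge\delta^2A_k/4$. The remainder then covers the new term in the second sum.

Suppose that iteration $k$ belongs to a run initialized at iteration $i<k$. Then, $A_k=A_i$ and $v_k=v_i$. Multiply (12), written for this run, by $A_i$, and add (17) for the index $i$. Since $B_0=\delta^2A_i/36$ and $\delta\le1$, the result implies (17) for $k$. □

**Theorem 3.1.** Suppose that (A1) holds, and let $\{\lambda_k\}$ be any positive sequence. Put $\Lambda_k=\kappa S_k^2/1152$, and define $T_k$ by (7) with the constants of (A1). Then, (APPA) has the following properties for all $k\ge1$ and $x\in\operatorname{dom}f$.

(I) The current iterate satisfies

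$$f(x_k)-f(x)+(\delta\kappa\lambda_k/8)\|u_k\|^2\le(1+5\delta)^2\|x-x_0\|^2/(\kappa S_k^2).\tag{18}$$

(II) The marked iterate $m=m(k)$ satisfies

$$f(x_m)-f(x)+(\delta^3\chi^2\Lambda_k/288)\|u_m\|^2\le\|x-x_0\|^2/(2\Lambda_k).\tag{19}$$

(III) If $X^*\ne\varnothing$ and $R=\rho(x_0,X^*)$, then

$$\|u_{m(k)}\|\le12\,\delta^{-3/2}R/(\chi\Lambda_k),\qquad\min_{j\le k}\|u_j\|\le14000\,\delta^{-3/2}R/T_k.\tag{20}$$

(IV) If $X^*\ne\varnothing$ and $S_k\to\infty$, then $\|u_{m(k)}\|=o(1/S_k^2)$.

**Proof.** For (I), keep only the last term of the first sum in (17), divide by $A_k$, and use (16).

By (16), $A_k\ge\kappa S_k^2/72$ and $A_{m(k)}\ge\Lambda_k$. For (II), write (17) at the index $m$, keep only the last term of the second sum, and divide by $A_m$.

For (III), let $x$ be the point of $X^*$ nearest to $x_0$. The first estimate follows from (19). With $\mu=\min_{j\le k}\|u_j\|$, it gives

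$$\mu^2\chi^2\kappa^2S_k^4\le13824^2R^2/\delta^3.$$

The first sum in (17) gives

$$\mu^2\kappa^2\sum_{j\le k}\lambda_jS_j^2\le72\sum_{j\le k}h_jA_j\|u_j\|^2\le288R^2/\delta.$$

Adding these two inequalities proves the second estimate.

For (IV), we have $A_{m(k)}\ge\Lambda_k\to\infty$, so $m(k)\to\infty$. By (17), the series of the terms $A_j^2\|u_j\|^2$ over marked $j$ converges. Thus, $A_{m(k)}\|u_{m(k)}\|\to0$. □

Estimate (8) is (19) with $\delta=1$.

**Corollary 3.1.** Suppose that $\lambda_k=\lambda$, that $X^*\ne\varnothing$, and that the steps satisfy (3) with $\sigma^2+\tau^2<1$, or (5) with $\tau<1$. Then,

$$f(x_{m(k)})-f^*=O(1/k^2),\qquad\|u_{m(k)}\|=O(1/k^2).$$

Under (5), we also have $\epsilon_{m(k)}=O(1/k^4)$.

**Proof.** Apply Lemma 3.1 and Theorem 3.1. Under (5), $\|y_j-x_j\|\le\lambda\|u_j\|/(1-\tau)$. Hence, $\epsilon_j\le u_j^T(y_j-x_j)\le\lambda\|u_j\|^2/(1-\tau)$. □

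**Remark 3.1.** The smaller residual costs arbitrarily little in the objective estimate. With $\kappa=c/2$, the coefficient of $\|x-x_0\|^2/S_k^2$ in (18) tends to $2/c$ as $\delta\to0$, which is the asymptotic constant in (4). Under (5), with $\kappa=1/(1+\tau)$, it tends to $1+\tau$, the asymptotic constant of Ref. 8. We have not optimized the constants in (19) and (20).

## 4. Lower Complexity Bounds

A *deterministic method* chooses $y_k$ as a function of $x_0$ and the earlier answers $(x_j,u_j,f(x_j))$. It may know the dimension, the tolerances, the entire sequence $\{\lambda_j\}$, and a bound $R$ on $\rho(x_0,X^*)$. An answer is *admissible* if it satisfies (3). The residual bounds below concern the subgradients $u_k$ contained in the answers.

We use a maximum of affine functions whose orthogonal gradients are revealed one at a time. This device goes back to Nemirovski and Yudin (Ref. 15); see Refs. 9–10 for exact proximal steps. Our task is to keep every returned subgradient large, including at points where many pieces are active. Two additional coordinates serve this purpose.

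Given a convex $f_0:\Re^{n-2}\to\Re$, define

$$f(x,\xi,\eta)=\begin{cases}f_0(x),&\xi=0,\\+\infty,&\xi\ne0,\end{cases}\qquad\xi,\eta\in\Re.\tag{21}$$

Let $\ell=s/t$ and $\chi=st-\sigma\tau$. In the next lemma, $\chi$ may have either sign.

**Lemma 4.1.** Let $(y,\xi,\eta)$ be a query with parameter $\lambda$. Suppose that $w\in\partial f_0(x)$, $d=(y-x)/\lambda$, and $U>0$ satisfy

$$\|w\|\le U,\qquad\|d\|\le\ell U,\qquad w^Td\ge\chi\ell U^2.\tag{22}$$

Then, there is an admissible answer with first component $x$, value $f_0(x)$, and residual at least $U$. It can be constructed from the query and $x,w,U$ alone.

**Proof.** Choose $\alpha,\beta$ with $\alpha\xi\ge0$ such that $u'=(w,\alpha,0)$ and $d'=(d,0,\beta)$ have norms $U$ and $\ell U$. This pair satisfies (14).

Add $(0,\xi/\lambda,0)$ to both vectors. Their difference is unchanged, and neither norm decreases. Hence, the point $(x,0,\eta-\lambda\beta)$ and the subgradient $(w,\alpha+\xi/\lambda,0)$ form an admissible answer. □

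**Theorem 4.1.** Let $\sigma\in[0,1]$, $\tau\in[0,1)$, $R>0$, and $n\ge2N+3$. Fix positive $\lambda_1,\dots,\lambda_N$ and a deterministic method.

(I) Suppose that $\sigma^2+\tau^2<1$, and define $\kappa,\chi,T_N$ by (6) and (7). There are a proper lower semicontinuous convex $f$ with $\rho(x_0,X^*)\le R$ and admissible answers such that, for all $k\le N$,

$$\|u_k\|\ge R/(6T_N),\qquad f(x_k)-f^*\ge R^2/(18\kappa S_N^2).\tag{23}$$

(II) Suppose that $\sigma^2+\tau^2\ge1$. For every $M>0$, there are such a function and admissible answers with $\|u_k\|\ge M$ and $f(x_k)-f^*\ge M$ for all $k\le N$.

**Proof.** We may take $x_0=0$. The function will have the form (21). By Lemma 4.1, it is enough to describe first components in $\Re^{n-2}$, and $y_k$ denotes the first component of the $k$th query.

(I) Replacing $f$ by $r^2f(\cdot/r)$ multiplies points and subgradients by $r$ and preserves (3). We may therefore assume that $R=6T_N$. Put

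$$q_k=2\kappa\lambda_k,\qquad H_k=\sum_{j\le k}\sqrt{q_j},\qquad Q=\chi^2H_N^4+\sum_{j\le N}q_jH_j^2,$$

so that $R^2=9Q$. Since $2\kappa t^2=\chi(st+\sigma\tau)$, we have

$$q_k\ge\chi\ell\lambda_k.\tag{24}$$

*The function.* Set $b_{N+1}=Q/H_N^2$ and $\mu_{N+1}=b_{N+1}/\sqrt Q$. For $k=N,\dots,1$, set

$$\mu_k=[1+b_{k+1}/(\sqrt{q_k}H_k)]^{1/2},\qquad b_k=b_{k+1}+q_k\mu_k^2.$$

Then, $\mu_k\ge1$ for $k\le N$, and

$$\sum_{k\le N}\mu_k^{-2}\le H_N^2/b_{N+1}\le\chi^{-2}.\tag{25}$$

After receiving $y_k$, choose a unit vector $e_k$ orthogonal to $y_1,\dots,y_k$ and $e_1,\dots,e_{k-1}$. At the end, choose a unit vector $e_{N+1}$ orthogonal to all of these vectors and to $e_N$. This is possible because $n-2\ge2N+1$. Define

$$f_0(x)=\max\Big\{0,\ \max_{i\le N+1}(b_i+\mu_ie_i^Tx)\Big\}.\tag{26}$$

The minimum value is $0$. It is attained at $x^*=-\sum_i(b_i/\mu_i)e_i$.

*The distance.* We have $b_k=(1+\sqrt{q_k}/H_k)b_{k+1}+q_k$ and $H_{k-1}=(1-\sqrt{q_k}/H_k)H_k$. Thus, $H_{k-1}b_k\le H_k(b_{k+1}+q_k)$, and backward induction gives

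$$H_k(b_{k+1}+q_k)\le H_Nb_{N+1}+\sum_{j=k}^NH_jq_j.$$

Also, $b_k\le2(b_{k+1}+q_k)\le2\sqrt{q_k}H_k\mu_k^2$. Consequently,

$$b_k^2/\mu_k^2\le2\sqrt{q_k}H_kb_k\le4\sqrt{q_k}\Big(H_Nb_{N+1}+\sum_{j=k}^NH_jq_j\Big).$$

The sum of these bounds over $k\le N$ is $4(Q+\sum_jq_jH_j^2)\le8Q$. As $b_{N+1}^2/\mu_{N+1}^2=Q$, we obtain $\|x^*\|\le R$.

*The answers.* Fix $k\le N$. For a level $b\ge b_{k+1}$, put

$$z_i(b)=\max\{0,\ b_i+\mu_ie_i^Ty_k-b\}/\mu_i,\qquad z(b)=\sum_{i\le k}z_i(b)e_i,$$

$$x(b)=y_k-z(b),\qquad d(b)=z(b)/\lambda_k.$$

At $x(b)$, each piece with index $i>k$ has the value $b_i\le b$, whatever the later choice of $e_i$. Each piece with $i\le k$ is at most $b$, with equality if $z_i(b)>0$. Hence, $f_0(x(b))=b$ whenever $z(b)\ne0$. Note that $z_k(b_{k+1})=q_k\mu_k$. We distinguish two cases.

Case 1: $\|d(b_{k+1})\|\le\ell\mu_k$. Take $b=b_{k+1}$, $w=\mu_ke_k$, and $U=\mu_k$. By (24),

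$$w^Td(b)=q_k\mu_k^2/\lambda_k\ge\chi\ell U^2,$$

so (22) holds.

Case 2: $\|d(b_{k+1})\|>\ell\mu_k$. Since $\mu_k\ge1$, there is a level $\bar b>b_{k+1}$ with $\|d(\bar b)\|=\ell$. On $[b_{k+1},\bar b]$, we have $\|d(b)\|\ge\ell$. On this interval, define

$$\nu(b)=\sum_{i\le k}z_i(b)/\mu_i,\qquad w(b)=z(b)/\nu(b).$$

The vector $w(b)$ is a convex combination of active gradients, so it belongs to $\partial f_0(x(b))$. By (25) and the Cauchy–Schwarz inequality, $\|w(b)\|\ge\chi$. The continuous function

$$r(b)=\|d(b)\|/(\ell\|w(b)\|)=\nu(b)/(\ell\lambda_k)$$

satisfies

$$r(b_{k+1})\ge q_k/(\ell\lambda_k)\ge\chi,\qquad r(\bar b)=1/\|w(\bar b)\|\le1/\chi.$$

We can therefore choose $b$ with $\chi\le r(b)\le1/\chi$. For this level, $w^Td=\|w\|\|d\|$ is at least each of

$$\chi\ell,\qquad\chi\ell\|w\|^2,\qquad\chi\ell(\|d\|/\ell)^2.$$

Thus, (22) holds with $U=\max\{1,\|w\|,\|d\|/\ell\}$.

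In both cases, Lemma 4.1 gives an answer that depends only on information available at iteration $k$ and is admissible for the final function (26). Its residual is at least $1=R/(6T_N)$. Its value is at least $b_{N+1}=R^2/(18\kappa S_N^2)$. This proves (23).

(II) Now $\chi\le0$. Choose $e_1,\dots,e_N$ as above, and let

$$f_0(x)=\max\Big\{0,\ \max_{i\le N}M(1+\sqrt N e_i^Tx/R)\Big\}.$$

A minimizer lies at distance $R$ from the origin. At $y_k$, all pieces with $i\ge k$ equal $M$, so some piece with $i\le k$ is active. Let $w$ be its gradient. Then, (22) holds with $x=y_k$, $d=0$, and $U=\max\{M,\|w\|\}$. The conclusion follows from Lemma 4.1. □

**Corollary 4.1.** Let $\sigma^2+\tau^2<1$ and $n\ge2N+3$. Over problems (1) with $\rho(x_0,X^*)\le R$, the smallest worst-case value of $\min_{k\le N}\|u_k\|$ attainable by a deterministic method under (3) lies between

$$R/(6T_N)\qquad\text{and}\qquad14000R/T_N.$$

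The same holds under (5), with $\sigma=0$ in (6). For $\lambda_k=\lambda$, this value is, up to absolute constants,

$$R\big/\big[\kappa\lambda(N^{3/2}+\chi N^2)\big].\tag{27}$$

**Proof.** Combine Lemma 3.1, Theorem 3.1 with $\delta=1$, and Theorem 4.1. An answer satisfying (3) with $\sigma=0$ also satisfies (5) with $\epsilon_k=0$. □

**Remark 4.1.** Formula (27) has two regimes. For $N\le1/\chi^2$, the exponent $3/2$ of Ref. 5 is the correct one. For larger $N$, it gives way to $2$. The optimal objective error has no such transition, by (18) and (23).

Finally, we show that the residual estimate cannot be transferred from the marked iterates to all iterates. A related obstacle for gradient methods without a fixed horizon was conjectured in Ref. 16.

**Theorem 4.2.** Let the steps be exact, with $\lambda_k=\lambda$, and fix $R>0$. Suppose that a deterministic method guarantees

$$f(x_k)-f^*\le CR^2/(\lambda k^2),\qquad\|u_k\|\le\gamma_kR/\lambda,$$

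for all $k$, all dimensions, and all problems (1) with $\rho(x_0,X^*)\le R$. Then, $\limsup_{k\to\infty}k\gamma_k>0$.

**Proof.** Fix $N$, and apply the construction of Theorem 4.1(I) with $\sigma=\tau=0$, rescaled to the given $R$. Then, continue the method on the resulting function $f$. With $e=(e_{N+1},0,0)$, we have $f^*=0$, $e^Tx_j=0$ for $j\le N$, and

$$f(x)\ge[R^2/(9\lambda N^2)](1+3e^Tx/R).\tag{28}$$

Let $t_k=\max_{j\le k}(-e^Tx_j)$, so that $t_N=0$.

Suppose that $k>N$ and $t_{k-1}\le R/3$. Let $\tilde f$ be the sum of $f$ and the indicator function of the half-space $\{x:e^Tx\ge-t_{k-1}\}$. The first $k-1$ answers are the same for $\tilde f$ as for $f$, and hence so is the query $y_k$.

Replacing the $e$-coordinate $-R/3$ of $x^*$ by $-t_{k-1}$ gives a minimizer of $\tilde f$ of norm at most $R$. The guarantee for $\tilde f$ therefore implies that $y_k$ lies within $\gamma_kR$ of the half-space. The guarantee for $f$ gives $\|x_k-y_k\|\le\gamma_kR$. Thus,

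$$t_k\le t_{k-1}+2\gamma_kR.$$

Choose an integer $L\ge2$ with $L^2>18C$. If $\sum_{k=N+1}^{LN}\gamma_k\le1/12$, induction gives $t_{LN}\le R/6$. By (28),

$$f(x_{LN})\ge R^2/(18\lambda N^2)>CR^2/(\lambda L^2N^2),$$

which contradicts the objective guarantee. Hence, $\sum_{k=N+1}^{LN}\gamma_k>1/12$ for every $N$. It follows that $\limsup k\gamma_k\ge1/(12\log L)$. □

**Remark 4.2.** Estimate (18) attains the rates $1/k^2$ and $1/k$ at the current iterate. By Theorem 4.2, the second cannot be improved uniformly while the first is retained. We have not determined the exact constant in Corollary 4.1, and our lower bounds do not cover randomized methods or fixed low dimensions.
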